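\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Ib}{\mathbb{I}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\rank}{\mathrm{rank}\,}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Jq}{J_{\mathrm{q}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Worst-case cost of quadratic threshold scheduling\\ for feedback control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor that pays for each transmission is often scheduled by a quadratic threshold law: it transmits when the current regulation penalty exceeds a tuned level. This article determines how much the best such law can lose against the optimal scheduler over an infinite horizon. The plant is linear and Gaussian, the certainty equivalence controller and the linear remote estimator are fixed, and the loss is the ratio of the schedule-dependent average costs. For single-input plants of any order, stable or not, the ratio is at most $12$. With two inputs it is unbounded. When the transmission price is at most $x$ times the mean one-step penalty, the supremum of the ratio over all plants is $(\frac12+o(1))\ln\ln x$ as $x\to\infty$. Third-order plants with two inputs and a diagonal system matrix attain this rate. Over all prices and all plants of order $n$ with spectral radius at most one, the supremum is $\Theta(n)$. In particular, diagonalizability of the system matrix does not make the quadratic law optimal, contrary to a recent claim.
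\end{abstract}

\section{Introduction}\label{sec:introduction}
In a networked control system, the sensor reaches the controller through a channel that is costly to use. Transmitting on events, and not on a clock, can reduce this cost substantially \cite{astrom}. For linear Gaussian plants, the choice of transmission times is a Markov decision process (MDP) whose state is the mismatch between the local and the remote estimate \cite{xu}. Its solution transmits when the value of information (VoI) is nonnegative \cite{soleymani,wang}.

The VoI involves a value function on the whole state space, which is hard to compute beyond a few dimensions. Wang and Hirche \cite{wang} propose a far simpler implementation. The sensor compares the quadratic stage penalty of the LQG problem with a scalar threshold, and the threshold is found by a search between zero and the transmission price. They state that this law is optimal whenever the system matrix is diagonalizable.

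The stage penalty, however, sees only the part of the mismatch that affects the next control input. It cannot distinguish an error that is about to vanish from one that is about to grow. This raises the question studied here: \emph{after the threshold has been tuned, by what factor can the quadratic law exceed the optimal cost, and which features of the plant govern that factor?}

\subsection{Related works}
Threshold laws are optimal for first-order systems \cite{lipsa}. In higher dimensions, there is evidence against exact optimality. For continuous-time integrators, the optimal no-transmission region is an ellipsoid whose weight generally differs from the cost weight \cite{henningsson}. For other second-order systems, numerically computed regions can be nonconvex \cite{andren}. Antunes and Khashooei \cite{antunes} observe that a norm threshold need not outperform periodic sampling at the same rate, and they design triggers that do. Meister and Allg\"ower \cite{meister} prove such a failure for maximum-norm triggers on integrators of high dimension. These results show that a threshold law can lose, but they do not determine the largest possible loss.

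The closest work is that of Cogill, Lall and Hespanha \cite{cogill}, who introduced approximation ratios to this problem. Under a restriction on the system matrix, they compute a quadratic trigger whose cost is within a factor of six of the optimum. Li and Lemmon \cite{li} extend this line of work to unstable systems, with performance bounds that depend on the instance. Our single-input constant is larger than six, but it needs no condition on the system matrix and no design of the weight. To our knowledge, neither such a guarantee nor the worst-case growth of the ratio for several inputs has been established before.

\subsection{Our contributions}
We work in the model of \cite{wang}, with the controller and the linear remote estimator fixed. Let $J^\ast$ be the optimal schedule-dependent average cost, and let $\Jq$ be the cost of the tuned quadratic law. The results are as follows.
\begin{enumerate}
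\item We prove an inequality that limits the energy a predictable error can accumulate without causing a transmission (Sec.~\ref{sec:key}). It is the main technical step.
\item We show that $\Jq\le12J^\ast$ for every single-input plant, and that $\Jq\le(8n+4)J^\ast$ for every plant of order $n$ with spectral radius at most one. For all plants, $\Jq\le(16+\ln\ln3\vartheta)J^\ast$, where $\vartheta\ge1$ is the normalized transmission price (Sec.~\ref{sec:upper}).
\item We show that the worst ratio for $\vartheta\le x$ is asymptotic to $\frac12\ln\ln x$, already for diagonal plants with three states and two inputs. For large $n$, stable diagonal plants with two inputs reach the ratio $n/6$ (Secs.~\ref{sec:mask} and~\ref{sec:sharp}).
\end{enumerate}

\subsection{Outlines}
Section~\ref{sec:preliminaries} gives the model and the problem. Section~\ref{sec:main} proves the guarantees and then the matching lower bounds. Section~\ref{sec:conclusion} concludes. Two algebraic lemmas are proved in the Appendix.

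\noindent\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\rho(A)$ for the spectral radius. The indicator of an event is $\Ib\{\cdot\}$, and $\mathbf 1$ is a column of ones. Throughout, $Z\sim\NC(0,1)$ has distribution function $\Phi$. Time indices are nonnegative integers, so $k<T$ means $0\le k\le T-1$.

\section{Preliminaries}\label{sec:preliminaries}
\subsection{System model}
The plant is
\begin{equation*}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation*}
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The noises $w_k\sim\NC(0,W)$ and $v_k\sim\NC(0,V)$ are white and independent. Regulation is measured by the long-run average of $x_k^\top Qx_k+u_k^\top Ru_k$, where $Q\succeq0$ and $R\succ0$. As in \cite{wang}, $(A,B)$ is controllable, $(A,C)$ is observable and $(A,Q^{1/2})$ is detectable. Let $S$ be the stabilizing solution of
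\begin{equation}\label{eq:riccati}
S=Q+A^\top S(A-BL),\qquad L=(R+B^\top SB)^{-1}B^\top SA,
\end{equation}
and put $\Sigma=L^\top(R+B^\top SB)L$ and $M=A^\top\Sigma A$. Note that $\rank M\le m$.

\subsection{Network model}
The sensor runs a steady-state Kalman filter. If $\delta_k=1$, it sends its estimate at price $\theta>0$, and the estimate arrives one step later. If $\delta_k=0$, the remote estimator propagates its previous estimate through the plant model. The control input is $-L$ times the remote estimate. The mismatch between the two estimates obeys
\begin{equation}\label{eq:mismatch}
e_{k+1}=(1-\delta_k)Ae_k+\xi_{k+1},\qquad e_0=\xi_0,
\end{equation}
where the Kalman corrections $\xi_k\sim\NC(0,\Xi)$ are independent. The set $\Gamma$ of admissible laws consists of all rules that choose $\delta_k\in\{0,1\}$ from $\xi_0,\dots,\xi_k$ and independent randomization.

\subsection{Problem statement}
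By \cite[Lemma 2]{wang}, the sum of the regulation and communication costs is $\Psi_0+J(\gamma)$, where
\begin{equation}\label{eq:cost}
J(\gamma)=\limsup_{T\to\infty}\frac1T\sum_{k<T}\Eb\big[\theta\delta_k+(1-\delta_k)e_k^\top Me_k\big].
\end{equation}
The constant $\Psi_0=\tr(SW+MP^s+\Sigma W)$, in which $P^s$ is the error covariance of the filter, does not depend on the schedule. We take the MDP \eqref{eq:mismatch}, \eqref{eq:cost} as our starting point.

The \emph{quadratic law} $\gamma_\eta$ with threshold $\eta\ge0$ is $\delta_k=\Ib\{e_k^\top Me_k>\eta\}$. We compare
\begin{equation*}
\Jq=\inf_{\eta\ge0}J(\gamma_\eta)\qquad\text{and}\qquad J^\ast=\inf_{\gamma\in\Gamma}J(\gamma).
\end{equation*}
The following assumption is in force throughout. It holds whenever $\Xi\succ0$ and $M\ne0$.
\begin{assumption}\label{ass:nondegenerate}
The mean one-step penalty $\tr(M\Xi)$ is positive.
\end{assumption}

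Ties with the threshold then have probability zero, so $\gamma_\eta$ agrees almost surely with the law in \cite{wang}. The \emph{normalized price} is $\vartheta=\max\{1,\theta/\tr(M\Xi)\}$.

\section{Main results}\label{sec:main}
We first recall three inequalities for Gaussian measures.
\begin{lemma}\label{lemma:gauss}
Let $X$ be a centered Gaussian vector, and let $\KC,\KC'$ be closed convex sets that are symmetric about the origin.
\begin{enumerate}
\item (Anderson's inequality \cite{anderson}.) $\Pb(X+x\in\KC)\le\Pb(X\in\KC)$ for every $x$.
\item (Correlation inequality \cite{royen}.) $\Pb(X\in\KC\cap\KC')\ge\Pb(X\in\KC)\Pb(X\in\KC')$.
\item (Isoperimetric inequality \cite{borell,sudakov}.) If $X$ is standard and $F$ is $\sigma$-Lipschitz, then for all real $a$ and $t\ge0$,
\begin{equation*}
\Pb(F(X)\le a+t)\ge\Phi\big(\Phi^{-1}(\Pb(F(X)\le a))+t/\sigma\big).
\end{equation*}
\end{enumerate}
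\end{lemma}

If $\Eb\|X\|^2=G>0$, then $\|X\|^2/G$ is a convex combination of squared standard normal variables. Jensen's inequality therefore gives
\begin{equation}\label{eq:convex}
\Eb\,\varphi(\|X\|^2)\le\Eb\,\varphi(GZ^2)\qquad\text{for convex }\varphi .
\end{equation}

Factor $M=H^\top H$, where $H$ has $\rank M$ rows. The weighted mismatch in the absence of transmissions, and its second moment, are
\begin{equation*}
z_k=\sum_{i=0}^kHA^{k-i}\xi_i,\qquad G_N=\Eb\|z_{N-1}\|^2=\sum_{k<N}\|HA^k\Xi^{1/2}\|_F^2 .
\end{equation*}
The sequence $G_N$ is nondecreasing, with $G_0=0$ and $G_1=\tr(M\Xi)$. Let $\FC_j=\sigma(\xi_0,\dots,\xi_{j-1})$. Splitting the sum at index $j$ gives
\begin{equation}\label{eq:restart}
z_{j+k}=\mu_k+z_k',\qquad k\ge0,
\end{equation}
where $\{\mu_k\}$ is $\FC_j$-measurable and $\{z'_k\}$ is a copy of $\{z_k\}$ independent of $\FC_j$.

\subsection{Optimal cost and renewal structure}\label{sec:renewal}
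This section bounds the cost of every law from below and describes the cycles of the quadratic law.

\begin{lemma}\label{lemma:converse}
For every $\gamma\in\Gamma$, $\theta>0$ and $N\ge1$, we have $J(\gamma)\ge\Eb\min\{\theta/N,\,G_NZ^2\}$.
\end{lemma}
\textit{Proof.} Fix $j\ge0$, let $k=j+N-1$, and define
\begin{equation*}
\hat z=HA^{N-1}(e_j-\xi_j)+\sum_{i=j}^kHA^{k-i}\xi_i .
\end{equation*}
If $\delta_j=\dots=\delta_k=0$, then $He_k=\hat z$. Hence, on every sample path,
\begin{equation}\label{eq:window}
(1-\delta_k)\|He_k\|^2+\frac\theta N\sum_{i=j}^k\delta_i\ge\min\Big\{\frac\theta N,\|\hat z\|^2\Big\}.
\end{equation}
The two terms of $\hat z$ are independent, and the second has the law of $z_{N-1}$. By Anderson's inequality and then \eqref{eq:convex}, the right-hand side of \eqref{eq:window} has mean at least $\Eb\min\{\theta/N,G_NZ^2\}$. Each $\delta_i$ occurs in at most $N$ windows, so averaging over $j$ proves the claim. \hfill$\blacksquare$

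In particular, $J^\ast>0$. We will use the function $\psi(c)=\Eb\min\{1,cZ^2\}$. It satisfies $\psi(1)=1-\sqrt{2/(\pi \mathrm e)}>1/2$ and tends to $1$ as $c\to\infty$.

For a threshold $\eta$, define
\begin{equation*}
\tau=\min\{k:\|z_k\|^2>\eta\},\qquad \ell=1+\Eb\tau,\qquad c_k=\Eb\big[\|z_k\|^2\,\Ib\{\tau>k\}\big].
\end{equation*}
Thus $\ell$ is the mean time between transmissions.

\begin{lemma}\label{lemma:cycle}
As $\eta$ ranges over $[0,\infty)$, the mean $\ell$ is finite and takes every value in $[1,\infty)$. Moreover,
\begin{equation}\label{eq:renewal}
J(\gamma_\eta)=\frac\theta\ell+D,\qquad D:=\frac1\ell\sum_{k\ge0}c_k,\qquad c_k\le G_{k+1}\Pb(\tau>k),
\end{equation}
and for every integer $i\ge0$,
\begin{equation}\label{eq:tails}
\Pb(\tau<i)\le\frac i\ell,\qquad\sum_{j\ge i}\Pb(\tau\ge j)\le\ell\,\mathrm e^{-i/\ell}.
\end{equation}
\end{lemma}
\textit{Proof.} By \eqref{eq:restart} and Anderson's inequality,
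\begin{equation}\label{eq:nbu}
\Pb(\tau\ge i+j)\le\Pb(\tau\ge i)\Pb(\tau\ge j).
\end{equation}
This is the ``new better than used'' property of reliability theory \cite{barlow}. Since $\Pb(\tau\ge1)<1$, the series $\ell=\sum_{j\ge0}\Pb(\tau\ge j)$ converges geometrically, locally uniformly in $\eta$. Its terms are continuous in $\eta$, because no $\|z_k\|^2$ has an atom. So $\ell$ is continuous. It equals $1$ at $\eta=0$ and tends to infinity with $\eta$.

The formula for $J(\gamma_\eta)$ is the renewal-reward theorem. The correlation inequality gives $\Pb(\|z_k\|^2>t,\tau>k)\le\Pb(\|z_k\|^2>t)\Pb(\tau>k)$. Integrating over $t$ bounds $c_k$.

Let $\ell_i=\sum_{j\ge i}\Pb(\tau\ge j)$. By \eqref{eq:nbu}, $\ell_i\le\ell\,\Pb(\tau\ge i)$. Hence $\ell\le i+\ell\,\Pb(\tau\ge i)$ and $\ell_{i+1}=\ell_i-\Pb(\tau\ge i)\le(1-1/\ell)\ell_i$. These two inequalities give \eqref{eq:tails}. \hfill$\blacksquare$

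\subsection{Energy accumulated before a transmission}\label{sec:key}
For an unstable plant, the bound on $c_k$ in \eqref{eq:renewal} need not be summable. Late in a cycle, the predictable part $\mu_k$ in \eqref{eq:restart} may be large, and we must show that it then causes a transmission. The next lemma does so for an arbitrary sequence $\{\mu_k\}$.

Let $\chi=0$ if $\rank M=1$, and $\chi=1$ otherwise. Put
\begin{equation*}
p_k=\Pb(\tau\le k),\qquad \bar G_T=G_T+2\chi\sqrt{\eta G_T/\pi}.
\end{equation*}

\begin{lemma}\label{lemma:key}
Let $\{\mu_k\}$ be deterministic and let $\tau^\mu=\inf\{k:\|\mu_k+z_k\|^2>\eta\}$. For every $T\ge1$,
\begin{equation}\label{eq:key}
\sum_{k<T}p_k\,\|\mu_k\|^2\,\Pb(\tau^\mu>k)\le2T\bar G_T .
\end{equation}
\end{lemma}
\textit{Proof.} Write $a=\sqrt\eta$. We first show that every nonempty set $I\subseteq\{0,\dots,T-1\}$ satisfies
\begin{equation}\label{eq:subset}
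\Pb\Big(\max_{k\in I}\|z_k\|>a\Big)\ge\frac1T\sum_{k\in I}p_k .
\end{equation}
Fix $j<T$ and discard the elements of $I$ below $j$. By \eqref{eq:restart} and Anderson's inequality, the left-hand side is at least the probability that $\|z_{k-j}\|>a$ for some $k\in I$ with $k\ge j$. This is at least $\Pb(\tau+j\in I)$. Since $\sum_{j<T}\Pb(\tau+j\in I)=\sum_{k\in I}p_k$, averaging over $j$ gives \eqref{eq:subset}.

Next, fix $\Delta\ge0$ and let $t(\Delta)=\Delta^2+2\chi a\Delta$. List the indices $k<T$ with $\|\mu_k\|^2>t(\Delta)$ as $k_1<k_2<\cdots$, and define
\begin{equation*}
F_i=\max_{j\le i}\|\mu_{k_j}+z_{k_j}\|,\qquad q_i=\frac1{2T}\sum_{j\le i}p_{k_j},\qquad q_0=0 .
\end{equation*}
If $\|z_k\|>a$ at a listed index, then one of the two numbers $\|\mu_k\pm z_k\|$ exceeds $a+\Delta$. For $\chi=0$, this holds because the vectors are scalars and the larger number is $|\mu_k|+|z_k|$. For $\chi=1$, the square of the larger number is at least $\|\mu_k\|^2+\|z_k\|^2>(a+\Delta)^2$. The processes $\{z_k\}$ and $\{-z_k\}$ have the same law, so \eqref{eq:subset} yields
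\begin{equation*}
\Pb(F_i>a+\Delta)\ge q_i .
\end{equation*}

For $k<T$, the vector $z_k$ is a linear function of the standardized noises with squared Frobenius norm $G_{k+1}\le G_T$. Thus $F_i$ is a $\sqrt{G_T}$-Lipschitz function of those noises. The isoperimetric inequality gives
\begin{equation*}
\Pb(\tau^\mu>k_i)\le\Pb(F_i\le a)\le\phi(q_i),\qquad \phi(q):=\Phi\big(\Phi^{-1}(1-q)-\Delta/\sqrt{G_T}\big).
\end{equation*}
Since $\phi$ is decreasing,
\begin{align*}
\sum_{k<T}p_k\Pb(\tau^\mu>k)\,\Ib\{\|\mu_k\|^2>t(\Delta)\}
&\le2T\sum_i(q_i-q_{i-1})\phi(q_i)\\
&\le2T\int_0^1\phi(q)\,{\rm d}q=2T\,\Pb\big(\sqrt{2G_T}\,Z\ge\Delta\big).
\end{align*}
Integrate against ${\rm d}t(\Delta)$ over $\Delta\ge0$. The left-hand side becomes that of \eqref{eq:key}. With $X=\sqrt{2G_T}\max\{Z,0\}$, the right-hand side becomes $2T(\Eb X^2+2\chi a\,\Eb X)=2T\bar G_T$. \hfill$\blacksquare$

\begin{remark}\label{remark:rank}
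With one input, a predictable error adds to the amplitude of the noise, and the bound in \eqref{eq:key} does not depend on $\eta$. With two inputs, the error can be orthogonal to the noise. Only the squares then add, which produces the term $\sqrt{\eta G_T}$. Section~\ref{sec:mask} exploits this term.
\end{remark}

\subsection{Guarantees for the tuned law}\label{sec:upper}
For plants without exponentially growing modes, we use the following estimate. Its proof is in the Appendix.
\begin{lemma}\label{lemma:growth}
If $\rho(A)\le1$, then $G_{(j+1)d}\le\frac98\,9^j\,G_{nd}$ for all integers $d\ge1$ and $j\ge0$.
\end{lemma}

\begin{proposition}\label{proposition:upper}
Let $N\ge1$, and consider any one of the following cases:
\begin{enumerate}
\item $\rank M=1$ and $\kappa=4$;
\item $\rho(A)\le1$ and $\kappa=4n$;
\item the plant is arbitrary and $\kappa=6+\frac12\ln\ln3N$.
\end{enumerate}
Then some $\eta\in[0,NG_N]$ satisfies $J(\gamma_\eta)\le\kappa\theta/(N+1)+2G_N$.
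\end{proposition}
\textit{Proof.} If $N+1\le\kappa$, take $\eta=0$, which costs $\theta$. Otherwise $N\ge4$, and Lemma~\ref{lemma:cycle} provides a threshold with $\ell=(N+1)/\kappa$.

We first bound this threshold. Markov's inequality gives $\Pb(\tau\ge N)\le\ell/(N+1)\le1/4$. If $\eta>NG_N$, the correlation inequality and Markov's inequality would give $\Pb(\tau\ge N)\ge(1-1/N)^N>1/4$. So $\eta\le NG_N$. Also, \eqref{eq:convex} gives $\Eb\exp(\|z_k\|^2/(4G_N))\le\sqrt2$ for $k<N$. Hence $3/4\le\Pb(\tau<N)\le\sqrt2N\mathrm e^{-\eta/(4G_N)}$, and
\begin{equation}\label{eq:eta}
\eta\le4G_N\ln3N .
\end{equation}
By \eqref{eq:renewal}, $\sum_{k<N}c_k\le\ell G_N$. It remains to prove
\begin{equation}\label{eq:late}
\sum_{k\ge N}c_k\le\ell G_N .
\end{equation}

In case 2), let $d=\lfloor N/n\rfloor$. Then $d\ge4$ and $\ell\le(d+1)/4\le d/3$. Group the indices into blocks $jd\le k<(j+1)d$. By \eqref{eq:renewal}, \eqref{eq:tails} and Lemma~\ref{lemma:growth},
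\begin{equation*}
\sum_{k\ge N}c_k\le\sum_{j\ge1}G_{(j+1)d}\,\ell\,\mathrm e^{-jd/\ell}\le\frac98\,\ell G_N\sum_{j\ge1}(9\mathrm e^{-3})^j<\ell G_N .
\end{equation*}

In cases 1) and 3), let $T=\lfloor3\ell/2\rfloor$, so that $1\le T\le N$. Put $\Pi=\sum_{k<T}p_k$. Then $\Pi\ge T-(\ell-1)\ge T/3$. Fix $j\ge0$ and condition on $\FC_j$. On the event $\{\tau\ge j\}$, the remaining time $\tau-j$ is the time $\tau^\mu$ of Lemma~\ref{lemma:key} for the decomposition \eqref{eq:restart}. On this event, Minkowski's inequality and \eqref{eq:key} give
\begin{equation*}
\sum_{k<T}p_k\,\Eb\big[\|z_{j+k}\|^2\,\Ib\{\tau>j+k\}\mid\FC_j\big]\le\Big(\sqrt{2T\bar G_T}+\sqrt{\Pi G_T}\Big)^2\le(\sqrt6+1)^2\,\Pi\bar G_N .
\end{equation*}
Off this event the left-hand side is zero. Therefore
\begin{equation*}
\sum_{k<T}p_kc_{j+k}\le12\,\Pi\bar G_N\Pb(\tau\ge j).
\end{equation*}
Sum over $j\ge N+1-T$. Each $c_i$ with $i\ge N$ receives total weight $\Pi$. Using \eqref{eq:tails} and $12\mathrm e^{3/2}<\mathrm e^4$, we get
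\begin{equation*}
\sum_{i\ge N}c_i\le12\,\bar G_N\,\ell\,\mathrm e^{-(N+1-T)/\ell}\le\mathrm e^{4-\kappa}\,\ell\,\bar G_N .
\end{equation*}
In case 1), this is \eqref{eq:late}. In case 3), \eqref{eq:eta} gives $\bar G_N\le4G_N\sqrt{\ln3N}$, while $\mathrm e^{4-\kappa}=\mathrm e^{-2}/\sqrt{\ln3N}$. So \eqref{eq:late} holds again. \hfill$\blacksquare$

\begin{theorem}\label{theorem:upper}
Consider the MDP \eqref{eq:mismatch}, \eqref{eq:cost} under Assumption~\ref{ass:nondegenerate}, with any price $\theta>0$.
\begin{enumerate}
\item If $\rank M=1$, and in particular if the plant has one input, then $\Jq\le12J^\ast$.
\item If $\rho(A)\le1$, then $\Jq\le(8n+4)J^\ast$.
\item For every plant, $\Jq\le(16+\ln\ln3\vartheta)J^\ast$.
\end{enumerate}
Each bound is met by a threshold in $[0,\theta]$.
\end{theorem}
\textit{Proof.} Fix $c\ge1$ and let $\lambda=\max_{N\ge1}\min\{\theta/N,G_N/c\}$, so that $0<\lambda\le\theta$. Lemma~\ref{lemma:converse} gives $J^\ast\ge\psi(c)\lambda$. If $\lambda=\theta$, then $J(\gamma_0)\le J^\ast/\psi(c)$, which is stronger than every bound below.

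Otherwise, let $N\ge1$ be the largest integer with $\theta/N>\lambda$. Then $\theta/(N+1)\le\lambda$, and $G_N\le c\lambda$ by the definition of $\lambda$. It follows that $N<\theta/\lambda\le c\theta/G_1\le c\vartheta$. Proposition~\ref{proposition:upper} gives a threshold $\eta\le NG_N<c\theta$ with
\begin{equation}\label{eq:ratio}
J(\gamma_\eta)\le(\kappa+2c)\lambda\le\frac{\kappa+2c}{\psi(c)}\,J^\ast .
\end{equation}
Take $c=1$ and use $\psi(1)>1/2$. \hfill$\blacksquare$

\begin{remark}
The interval $[0,\theta]$ is the search region proposed in \cite{wang}. The unstable plant simulated there has one input, so part 1) covers it at every price. The proof uses only $M\succeq0$. It therefore also applies to remote estimation with an arbitrary quadratic error weight.
\end{remark}

\subsection{Plants in which one channel masks another}\label{sec:mask}
We now build two-input plants on which every threshold performs poorly. The next lemma, proved in the Appendix, shows that the processes we need come from genuine LQG data.

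\begin{lemma}\label{lemma:realization}
Let $A=\diag(A_1,A_2)$, where each $A_i$ is diagonal with distinct entries that lie either all in $(0,1)$ or all in $(1,\infty)$. Let $B=\diag(\mathbf 1,\mathbf 1)$, $C=Q=I_n$ and $R=I_2$. Then $(A,B)$ is controllable, and one can take $H=\diag(H_1,H_2)$ with row vectors $H_1,H_2$ that have no zero entry. Every $\Xi\succ0$ arises from some $W,V\succ0$.
\end{lemma}

After the state coordinates are rescaled by the entries of $H_1$ and $H_2$, we have $z_k=(f_k,g_k)^\top$, where each channel is the sum of the modes of its block. The noise covariance of the modes is any positive definite matrix we choose. We take the two blocks independent.

Let $N$ be a large integer and set
\begin{equation*}
\Lambda=\ln\ln N,\qquad T=\lceil N/\Lambda^2\rceil,\qquad\alpha=\mathrm e^{-\Lambda^4/N},\qquad\varepsilon=\Lambda^{-4},\qquad K=\varepsilon\sqrt{\ln N}.
\end{equation*}
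The first channel is $f_k=r_k+s_k$, with
\begin{equation}\label{eq:first}
r_k=\tfrac12r_{k-1}+\zeta_k^r,\qquad s_k=\alpha s_{k-1}+\sqrt{1-\alpha^2}\,\zeta^s_k,\qquad r_{-1}=s_{-1}=0,
\end{equation}
where $\zeta^r,\zeta^s$ are independent standard Gaussian white noises. The fast mode $r$ forces a high threshold. The slow mode $s$ makes the crossing rate insensitive to small changes of that threshold. Together they hide a penalty of size $K$ in the second channel, as the following lemma shows.

\begin{lemma}\label{lemma:mask}
There is a sequence $\epsilon_N\to0$, depending only on $N$, for which the following holds for all large $N$ and every choice of the second block. If $1\le\kappa\le\Lambda$ and the threshold $\eta$ has $\ell\ge N/\kappa$, then for every integer $N'\in[N,3N]$,
\begin{equation*}
\Pb\Big(\max_{k<N'}f_k^2\le\eta-K\Big)\ge\exp\big(-(1+\epsilon_N)\kappa N'/N\big).
\end{equation*}
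\end{lemma}
\textit{Proof.} All $o(1)$ and $O(\cdot)$ terms below are uniform in $\kappa$, $\eta$, $N'$ and the second block. Let $a=\sqrt\eta$. Since $\Eb f_0^2\ge1$, \eqref{eq:tails} gives $\Pb(|Z|>a)\le\Pb(\tau<1)\le\Lambda/N$. As $\Pb(|Z|>\sqrt{\ln N})=N^{-1/2+o(1)}$, we have $a\ge\sqrt{\ln N}$ for large $N$. Hence
\begin{equation}\label{eq:room}
(a-\varepsilon)^2\le\eta-a\varepsilon\le\eta-K .
\end{equation}

Let $\bar r,\bar s$ solve the recursions \eqref{eq:first} with the same noises, but with independent initial values $\bar r_{-1}\sim\NC(0,4/3)$ and $\bar s_{-1}\sim\NC(0,1)$. Then $\bar f=\bar r+\bar s$ is stationary, and
\begin{equation*}
\bar f_k-f_k=2^{-k-1}\bar r_{-1}+\alpha^{k+1}\bar s_{-1}
\end{equation*}
is independent of $f$. Define $q(t)=\Pb(\max_{k<T}|\bar f_k|>t)$.

We first bound $q(a+\varepsilon)$. Let $T_0=\lceil N/\Lambda^3\rceil$, so that $2^{-T_0}\le\alpha^{T_0}\le\mathrm e^{-\Lambda}$. By Markov's inequality, $\sup_{k\ge T_0}|\bar f_k-f_k|$ exceeds $\varepsilon$ with probability at most $2\mathrm e^{-\Lambda}/\varepsilon$. If it does not, and $|\bar f_k|>a+\varepsilon$ for some $T_0\le k<T_0+T$, then $\tau<T_0+T$. Stationarity and \eqref{eq:tails} now give
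\begin{equation}\label{eq:qplus}
q(a+\varepsilon)\le\frac{\kappa(T_0+T)}N+2\Lambda^4\mathrm e^{-\Lambda}=(1+o(1))\frac\kappa{\Lambda^2}.
\end{equation}

Next we lower the level. Let $\Omega$ be the covariance matrix of $\mathbf s=(\bar s_0,\dots,\bar s_{T-1})^\top$. The autoregressive form of its density gives
\begin{equation*}
\omega^2:=\mathbf 1^\top\Omega^{-1}\mathbf 1=1+(T-1)\frac{1-\alpha}{1+\alpha}=O(\Lambda^2).
\end{equation*}
The variable $U=\omega^{-2}\mathbf 1^\top\Omega^{-1}\mathbf s$ has law $\NC(0,\omega^{-2})$. It is uncorrelated with $\mathbf s-U\mathbf 1$ and $\bar r$, and thus independent of them. So $\max_{k<T}\bar f_k$ is $U$ plus an independent variable, and its density is at most $\omega/\sqrt{2\pi}$. The same holds for $\max_{k<T}(-\bar f_k)$. Since $\max_{k<T}|\bar f_k|$ equals one of these two maxima,
\begin{equation*}
q(a-\varepsilon)-q(a+\varepsilon)\le4\varepsilon\omega/\sqrt{2\pi}=O(\Lambda^{-3}).
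\end{equation*}
With \eqref{eq:qplus}, this gives $q(a-\varepsilon)\le(1+o(1))\kappa/\Lambda^2$, which tends to zero.

Finally, apply Anderson's inequality, and then the correlation inequality to consecutive blocks of length $T$:
\begin{align*}
\Pb\Big(\max_{k<N'}|f_k|\le a-\varepsilon\Big)&\ge\Pb\Big(\max_{k<N'}|\bar f_k|\le a-\varepsilon\Big)\\
&\ge\big(1-q(a-\varepsilon)\big)^{\lceil N'/T\rceil}\ge\exp\big(-(1+o(1))\kappa N'/N\big).
\end{align*}
The claim follows from \eqref{eq:room}. \hfill$\blacksquare$

Write $G'_k=\Eb g_{k-1}^2$ for the contribution of the second channel to $G_k$. By \eqref{eq:first}, $G_k'\le G_k\le G_k'+7/3$.

\begin{proposition}\label{proposition:lower}
Let $N$ be large, $1\le\kappa\le\Lambda$ and $N\le N'\le3N$. Suppose that the second channel satisfies
\begin{equation}\label{eq:hyp}
G'_N\le\frac53,\qquad\Pb\Big(\max_{k<N'}g_k^2>K\Big)\le\frac14 .
\end{equation}
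Then $J^\ast\le\theta/N+4$ and
\begin{equation}\label{eq:three}
\Jq\ge\min\bigg\{\frac{\kappa\theta}N,\ \ \frac{G'_{2N}}4,\ \ \frac{\mathrm e^{-(1+\epsilon_N)\kappa N'/N}}{128N}\sum_{k=1}^{N'}G'_k\bigg\}.
\end{equation}
\end{proposition}
\textit{Proof.} Transmitting once every $N$ steps costs at most $\theta/N+G_N\le\theta/N+4$. For \eqref{eq:three}, fix any $\eta$ and distinguish three ranges of $\ell$.

If $\ell<N/\kappa$, the communication cost $\theta/\ell$ exceeds the first term.

If $\ell\ge8N$, apply Lemma~\ref{lemma:converse} to $\gamma_\eta$ with window $2N$ and price $2NG_{2N}$. This gives $D+2NG_{2N}/\ell\ge G_{2N}/2$. Hence $D\ge G_{2N}/4$, which is at least the second term.

Suppose that $N/\kappa\le\ell<8N$. The events $\mathcal E_f=\{\max_{k<N'}f_k^2\le\eta-K\}$ and $\mathcal E_g=\{\max_{k<N'}g_k^2\le K\}$ are independent, and together they imply $\tau\ge N'$. We have $\Pb(g_k^2\ge G'_{k+1}/4)=\Pb(|Z|\ge1/2)>1/2$, and $\Pb(\mathcal E_g)\ge3/4$. For $k<N'$, it follows that
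\begin{equation*}
c_k\ge\Pb(\mathcal E_f)\,\Eb\big[g_k^2\,\Ib\{\mathcal E_g\}\big]\ge\Pb(\mathcal E_f)\,G'_{k+1}/16 .
\end{equation*}
Sum over $k<N'$, divide by $\ell<8N$ and use Lemma~\ref{lemma:mask}. This shows that $D$ is at least the third term. \hfill$\blacksquare$

\subsection{Worst-case growth of the ratio}\label{sec:sharp}
Let $\mathcal R(x)$ be the supremum of $\Jq/J^\ast$ over all plants of all dimensions that satisfy Assumption~\ref{ass:nondegenerate}, and all prices with $\vartheta\le x$.

\begin{theorem}\label{theorem:loglog}
We have
\begin{equation*}
\lim_{x\to\infty}\frac{\mathcal R(x)}{\ln\ln x}=\frac12 .
\end{equation*}
The limit is the same if the supremum is restricted to plants with $n=3$, $m=2$, diagonal $A$, $C=Q=I_3$, $R=I_2$ and $W,V\succ0$.
\end{theorem}
\textit{Proof.} For each fixed $c\ge1$, \eqref{eq:ratio} in case 3) of Proposition~\ref{proposition:upper} gives
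\begin{equation*}
\mathcal R(x)\le\frac{6+2c+\frac12\ln\ln(3cx)}{\psi(c)} .
\end{equation*}
Letting $x\to\infty$ and then $c\to\infty$ shows that the upper limit is at most $1/2$.

For the lower limit, let the second block be a single mode with pole $\mathrm e^{1/T}$, with its noise scaled so that $G_N'=1$. Then $G'_k=(\mathrm e^{2k/T}-1)/(\mathrm e^{2N/T}-1)$. For large $N$ and all $k\ge N$,
\begin{equation}\label{eq:exp}
\mathrm e^{2(k-N)/T}\le G_k'\le2\mathrm e^{2(k-N)/T}.
\end{equation}
Choose $N'=N+\lfloor\frac T2\ln(K/8)\rfloor$. Since $K=\Lambda^{-4}\mathrm e^{\Lambda/2}$, we have $N'/N=1+O(1/\Lambda)$. By \eqref{eq:exp}, $G'_{N'}\le K/4$. The process $g_k^2$ is a submartingale, so Doob's maximal inequality gives \eqref{eq:hyp}.

Fix $\beta\in(0,1/2)$, and take $\kappa=\beta\Lambda$ and $\theta=\Lambda N$. The first term in \eqref{eq:three} is $\beta\Lambda^2$. The second is at least $\mathrm e^{\Lambda^2}/4$ for large $N$. For $N'-T<k\le N'$, \eqref{eq:exp} gives $G_k'\ge K/(8\mathrm e^2)$. So the third term is at least
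\begin{equation*}
\mathrm e^{-(\beta+o(1))\Lambda}\,\frac{TK}{1024\,\mathrm e^2N}=\mathrm e^{(1/2-\beta-o(1))\Lambda}.
\end{equation*}
For large $N$ the first term is the smallest, and hence
\begin{equation}\label{eq:final}
\Jq\ge\beta\Lambda^2,\qquad J^\ast\le\Lambda+4 .
\end{equation}
Since $G_1\ge1$, we have $\vartheta\le\Lambda N$. Given $x$, take $N=\lfloor x/\ln\ln x\rfloor$. Then $\vartheta\le x$ and $\Lambda/\ln\ln x\to1$. Thus the lower limit is at least $\beta$, for every $\beta<1/2$. Lemma~\ref{lemma:realization} places these plants in the stated class. \hfill$\blacksquare$

The plants just constructed have one unstable mode. For stable plants, Theorem~\ref{theorem:upper} bounds the ratio by $8n+4$. The next theorem shows that the linear dependence on $n$ is necessary.

\begin{theorem}\label{theorem:stable}
For every sufficiently large $n$, there is a plant of order $n$ with two inputs, $W,V\succ0$ and a diagonal matrix $A$ with entries in $(0,1)$, together with a price $\theta$, such that $\Jq\ge\frac n6J^\ast$.
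\end{theorem}
\textit{Proof.} Let $d=n-3$ and $b=\mathrm e^{-1/N}$. Give the second block the poles $b^{i+1}$, $i=0,\dots,d$. For now, drive mode $i$ by $(-1)^i\binom di\sigma\zeta_k$, where $\zeta$ is a single standard Gaussian white noise. Then
\begin{equation*}
g_k=\sum_{j=0}^kh_{k-j}\zeta_j,\qquad h_k=\sigma b^k(1-b^k)^d,\qquad G'_k=\sum_{j<k}h_j^2 .
\end{equation*}
Choose $\sigma>0$ so that $G_N'=1$. For $k<N$ we have $b^k\ge\mathrm e^{-1}$, which is equivalent to $1-b^{k+N}\ge(1+\mathrm e^{-1})(1-b^k)$. Hence $h_{k+N}\ge\mathrm e^{-1}(1+\mathrm e^{-1})^dh_k$, and
\begin{equation}\label{eq:jump}
G_{2N}'\ge\mathrm e^{-2}(1+\mathrm e^{-1})^{2d}\ge\mathrm e^{0.62d-2}.
\end{equation}

Fix $d$ and let $N\to\infty$. By Riemann approximation, $1/(N\sigma^2)$ converges to $\int_0^1\mathrm e^{-2t}(1-\mathrm e^{-t})^{2d}\,{\rm d}t>0$. Mode $i$, multiplied by $b^{-(i+1)k}$, is a martingale whose variance is at most $3N\sigma^2\binom di^2\mathrm e^{6(d+1)}$ for $k<3N$. By Doob's $L^2$ inequality, $\Eb\max_{k<3N}g_k^2$ stays bounded as $N\to\infty$. It is therefore below $K/4$ for large $N$.

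Now add to each mode of the second block an independent white noise of small positive variance, so that $\Xi\succ0$. This cannot decrease any $G_k'$, so \eqref{eq:jump} persists. If the variance is small enough, then $G'_N\le5/3$ and $\Eb\max_{k<3N}g_k^2<K/4$ by continuity. Thus \eqref{eq:hyp} holds with $N'=3N$.

Take $\kappa=d/5$ and $\theta=dN$, with $N$ so large that $\kappa\le\Lambda$ and $\epsilon_N\le0.01$. Since $\sum_{k=1}^{3N}G_k'\ge NG'_{2N}$, Proposition~\ref{proposition:lower} gives
\begin{equation*}
\Jq\ge\min\Big\{\frac{d^2}5,\ \frac{\mathrm e^{0.62d-2}}4,\ \frac{\mathrm e^{0.014d-2}}{128}\Big\},\qquad J^\ast\le d+4 .
\end{equation*}
For large $d$, the ratio is at least $d^2/(5d+20)\ge n/6$. Lemma~\ref{lemma:realization} supplies the plant. \hfill$\blacksquare$

\begin{remark}
Theorems~\ref{theorem:loglog} and~\ref{theorem:stable} contradict the optimality statement in \cite[Theorem 3]{wang}. The proof there identifies a sublevel set of the VoI function with a sublevel set of its quadratic term. This requires the expected differential cost to be constant on the boundary of that set, which symmetry and monotonicity do not imply. Theorem~\ref{theorem:upper} gives the proposed law an approximation guarantee in place of optimality.
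\end{remark}

\begin{remark}
Since $\Psi_0\ge0$, all upper bounds also hold for the total cost $\Psi_0+J$. So does the lower bound of Theorem~\ref{theorem:loglog}. In its proof, $A$ tends to $\diag(\frac12,1,1)$, and the limiting pair $(A,B)$ is controllable. Hence $S$ and $H$ converge. The limiting gain has no zero column: the argument of Lemma~\ref{lemma:realization} covers the pole $\frac12$, and stability of $A-BL$ covers the poles at $1$. Thus $\Xi$, $W$ and $P^s$ stay bounded, and $\Psi_0=O(1)$ is negligible in \eqref{eq:final}. We make no such claim for Theorem~\ref{theorem:stable}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We determined how the worst-case loss of the tuned quadratic scheduling law grows for linear Gaussian plants with a fixed controller and estimator. The loss is at most a factor of $12$ with one input. With two or more inputs, its worst case is linear in the order when the spectral radius is at most one, and asymptotic to $\frac12\ln\ln\vartheta$ in general. The lower bounds require very large prices: the ratio is below $20$ for every plant with $\vartheta\le10^{20}$.

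The coefficient $\frac12$ is sharp, whereas the other constants were not optimized. We have not decided whether the ratio is bounded for unstable second-order plants with two inputs.

\section{Appendix}
\noindent\textit{Proof of Lemma~\ref{lemma:growth}.} Let $X=A^d$ have eigenvalues $\lambda_1,\dots,\lambda_n$, all of modulus at most one. On complex $n\times n$ matrices, define the seminorm
\begin{equation*}
|Y|_\ast=\Big(\sum_{k<d}\|HA^kY\Xi^{1/2}\|_F^2\Big)^{1/2}.
\end{equation*}
Then $|X^j|_\ast^2=G_{(j+1)d}-G_{jd}$. In particular, $|X^j|_\ast\le\sqrt{G_{nd}}$ for $j<n$.

Let $Y_0=I$ and $Y_i=\prod_{l=1}^i(X-\lambda_lI)$. By the Cayley--Hamilton theorem, $Y_n=0$. We claim that
\begin{equation*}
|X^jY_i|_\ast\le3^j\,2^i\sqrt{G_{nd}},\qquad j\ge0,\quad0\le i\le n .
\end{equation*}
The case $i=n$ is trivial. For $j=0$ and $i<n$, the moduli of the coefficients of $Y_i$, as a polynomial in $X$, sum to at most $2^i$. The induction step in $j$ follows from $XY_i=Y_{i+1}+\lambda_{i+1}Y_i$ and $2^{i+1}+2^i=3\cdot2^i$. Taking $i=0$ and summing the squares gives $G_{(j+1)d}\le\sum_{l=0}^j9^lG_{nd}\le\frac98\,9^jG_{nd}$. \hfill$\blacksquare$

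\medskip
\noindent\textit{Proof of Lemma~\ref{lemma:realization}.} Each pair $(A_i,\mathbf 1)$ has an invertible Vandermonde controllability matrix. The Riccati equation \eqref{eq:riccati} splits into the two blocks, and $H=(R+B^\top SB)^{1/2}LA$ has the stated block form. Since $A$ is diagonal and invertible, it suffices to show that the gain of each block has no zero entry.

Work within one block, and let $\iota$ be a coordinate vector with $A\iota=\lambda\iota$. Suppose that $L\iota=0$. Then \eqref{eq:riccati} gives $(I-\lambda A)S\iota=\iota$. No product of two poles of the block equals one, so $S\iota=\iota/(1-\lambda^2)$. Hence $B^\top SA\iota=\lambda/(1-\lambda^2)\ne0$, which contradicts $L\iota=0$.

Given $\Xi\succ0$, take $t\in(0,1]$ small and set
\begin{equation*}
P=\Xi+tI,\qquad V=(t^{-1}I-P^{-1})^{-1},\qquad W=P-tAA^\top .
\end{equation*}
Then $V,W\succ0$. With $C=I$, the prediction covariance $P$ gives the filtering covariance $(P^{-1}+V^{-1})^{-1}=tI$. The next prediction covariance is $tAA^\top+W=P$. So these are the steady-state covariances, and the Kalman correction has covariance $P-tI=\Xi$. \hfill$\blacksquare$

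\end{document}
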